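# Exact ML Sequence Equalization of General Sparse ISI Channels: Worst-Case Universality and Linear Expected Time at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask whether sparsity reduces the cost of exact Maximum Likelihood Sequence Estimation (MLSE) of binary symbols on a known real Inter Symbol Interference (ISI) channel. The Parallel Viterbi Algorithm (PVA) uses $2^W$ states, where $W$ is the channel memory divided by its zero-pad spacing. We first consider any channel with $k$ non-zero rational taps whose matched-filter peak distortion differs from one. We prove that every trellis search on $c_kW$ one-bit registers reduces in polynomial time to MLSE on this channel, where $c_k>0$ depends only on $k$. The distortion condition cannot be dropped unless P = NP. For the three-tap channel $2+z+2z^M$, the reduction reaches $M-60$ registers. Hence any improvement of the base 2 of the Viterbi algorithm on this one family gives the same improvement on all rational channels, sparse or dense. Afterwards, we give an equalizer which is exact on every input. For uniform symbols and white Gaussian noise, its expected cost per symbol depends only on $k$, provided that the zero-forcing decision-feedback SNR is at least an absolute constant times $k^2$.

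*Keywords:* Channel Equalization, Sparse Channels, Viterbi Algorithm, Computational Complexity, Spectral Factorization

## 1. Introduction

Multipath and underwater channels often have a long memory $M$ and only a few non-zero taps. The optimum sequence detector for binary symbols is the Viterbi algorithm, whose trellis has $2^M$ states [2, 3]. Since each received sample depends on only $k$ symbols, one may hope for an exact detector whose cost is governed by $k$ instead.

McGinty et al. [4] achieved this with the PVA when the taps are equally spaced. Benvenuto and Marchesani [5] proposed a multi-trellis method for arbitrary delays, but Mietzner et al. [6] showed that it saves nothing once all dependencies are kept. Niazadeh et al. [1] pointed out that no exact solution was known for general sparse channels. They proposed a pre-filter which moves the taps to equally spaced positions, at the price of optimality.

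The closest complexity result is due to Ordentlich and Roth [7], who proved NP-hardness for one particular two-dimensional channel. Read row by row, such a channel is a sparse one-dimensional channel. In the other direction, Taghavi and Siegel [8] found channels, including a two-dimensional one, on which linear programming gives the exact ML sequence. For binary optimization with freely chosen couplings, planar instances are NP-hard [9], and many problems of bounded width are tightly equivalent [10, 11]. These last results do not apply to a given channel. Its couplings are fixed and invariant under time shifts, and only the received signal can be chosen.

In this work we show that hardness is the rule among sparse channels, and we relate it to the size of the PVA trellis. All of these statements are unconditional reductions. In particular, we do not use the Exponential Time Hypothesis, which has recently been reported to be false (see [12]).

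The paper has three parts. In Sect. 2 we prove that a long sparse channel must contain a short cycle of conflicting couplings, unless its peak distortion is exactly one. We use this cycle to simulate arbitrary trellis searches. In Sect. 3 we turn to the actual noise distribution, and give an exact equalizer whose expected cost at high SNR is independent of the delays. In Sect. 4 we exhibit easy exceptional channels, and we disprove an exact form of the heuristic of [1] that a sparse autocorrelation has a sparse spectral factor. The longer proofs are collected in the Appendix.

## 2. Exact Equalization of ISI Sparse Channels

Let $h(z)=\sum_{j=0}^M h_jz^j$ be a real channel with $h_0h_M\ne0$ and exactly $k\ge2$ non-zero taps. It need not be minimum phase. A block $\mathbf u\in\{\pm1\}^N$ is received as
$$\mathbf y=\mathbf H\mathbf u+\mathbf v, \tag{1}$$
in which $\mathbf H$ is the $(N+M)\times N$ convolution matrix. Let $x(d)=\sum_jh_jh_{j+d}$ and $\mathbf b=\mathbf H^T\mathbf y$. Up to a constant, $\frac12\|\mathbf y-\mathbf H\mathbf s\|^2$ equals
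$$E(\mathbf s)=\sum_{i<j}x(j-i)s_is_j-\sum_ib_is_i. \tag{2}$$
MLSE is the problem of finding a minimizer of $E$ on $\{\pm1\}^N$. Define
$$D=\{d>0:x(d)\ne0\},\qquad g=\gcd D,\qquad W=\frac Mg,\qquad \Delta=\frac{\sum_{d\ne0}|x(d)|}{x(0)}. \tag{3}$$
Here $g$ is the zero-pad spacing, and $\Delta$ is the peak distortion at the matched filter output. Note that $\max D=M$.

The *interference graph* $G$ joins the time indices $i,j$ when $|i-j|\in D$. Every step in $G$ is a difference of two tap delays. A walk of $r$ steps therefore uses each delay with a coefficient in $[-r,r]$, and so the balls of $G$ satisfy
$$|B(i,r)|\le(2r+1)^k. \tag{4}$$

In statements about polynomial time, all data are rational and the channel is written as a vector of $M+1$ numbers. We denote the input length by $L$.

### 2.1. Review of the PVA and of Trellis Search

The function (2) splits over the residue classes modulo $g$. On each class it is minimized by a trellis with $2^W$ states. This is the PVA, written for the matched filter output.

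To compare different trellises, we use the following model. A *trellis program* of width $n$ and length $T$ acts on one-bit registers $r_1,\dots,r_n$, whose initial contents may be chosen freely. It is a list of $T$ instructions of three kinds:

1. choose a new value for $r_i$ freely;
2. replace $r_i$ by $\varphi(r_i,r_j)$, for a given Boolean function $\varphi$ and $j\neq i$;
3. pay $w\,r_i$, for a given rational number $w$.

The task is to find a run with the least total payment. Dynamic programming does this in time $2^nL^{O(1)}$.

MLSE on any channel, sparse or dense, is such a program of width $W+2$. Indeed, we process the residue classes in turn and keep the last $W+1$ symbols in a circular buffer. One scratch register computes the exclusive-or of two symbols, in order to pay each term $x(d)s_is_{i-d}$. Similarly, maximum satisfiability with $n$ variables is a program of width $n+1$, in which the clauses are evaluated in the scratch register.

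### 2.2. Sparsity Forces Frustration

Give an edge of lag $d$ the *sign* $\varepsilon(d)=-\operatorname{sgn}x(d)$. The edge is *satisfied* if $s_is_j=\varepsilon(d)$. Violating it increases (2) by $2|x(d)|$. The sign of a path is the product of the signs of its edges.

A *frustrated cycle* of length $p$ is a list $d_1,\dots,d_p\in\pm D$ such that
$$\sum_i d_i=0\qquad\text{and}\qquad\prod_i\varepsilon(d_i)=-1.$$
If there is no frustrated cycle, changing the signs of some symbols makes all couplings non-positive. MLSE is then a minimum cut problem [13]. The following theorem shows that sparse channels almost never allow this.

**Theorem 2.1.** *For every $k$ there are integers $W_0(k)$ and $\rho(k)$ with the following property. Let a real $k$-tap channel satisfy $W>W_0(k)$, and assume that $\Delta\ne1$ or $k=3$. Then it has a frustrated cycle of length at most $\rho(k)$.*

**Remark 1.** For any fixed delays, the gains with $\Delta=1$ lie in finitely many quadrics. So the excluded set has measure zero for every delay pattern.

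### 2.3. Universality of Sparse Channels

Our main result holds for each channel individually. The magnitudes of the gains and the arithmetic structure of the delays are otherwise unrestricted.

**Theorem 2.2.** *For every $k$ there are a constant $c_k>0$ and a polynomial-time algorithm with the following property. Its input is a rational $k$-tap channel, with $\Delta\ne1$ or $k=3$, and a trellis program of length $T$ and width $n\le c_kW$. Its output is a received vector for this channel, with block length $N=O_k(MnT)$. From any ML sequence for this vector, an optimal run of the program can be read in polynomial time.*

For a suitable three-tap channel, almost the whole memory can be used.

**Theorem 2.3.** *For the channel $h(z)=2+z+2z^M$, the conclusion of Theorem 2.2 holds for every width $n\le M-60$.*

**Corollary 2.4.**

*(a) For every $\beta\ge1$, the following statements are equivalent:*

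- *MLSE on the channels $2+z+2z^M$ can be solved in time $\beta^ML^{O(1)}$;*
- *all trellis programs can be solved in time $\beta^nL^{O(1)}$;*
- *MLSE on all rational channels can be solved in time $\beta^WL^{O(1)}$.*

*(b) Fix $k$, and let $h^{(1)},h^{(2)},\dots$ be channels as in Theorem 2.2. Assume that $h^{(m)}$ is computable in time polynomial in $m$ and that $W(h^{(m)})\ge m$. Then MLSE on this sequence is NP-hard. If also $W(h^{(m)})=O(m)$, an algorithm of time $2^{o(W)}L^{O(1)}$ for this sequence gives one for all rational channels.*

*Proof.* In (a), the first statement implies the second by Theorem 2.3 with $M=n+60$. The second implies the third by Sect. 2.1, and the third contains the first. For (b), apply Theorem 2.2 with $m=\lceil n/c_k\rceil$ to the two programs of Sect. 2.1. ∎

**Remark 2.** In particular, a dense channel of memory $M$ is simulated by three taps of memory $M+62$. Moreover, unless P = NP, no polynomial-time receiver is exact on a sequence as in (b), whatever pre-filter it uses.

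## 3. An Exact Equalizer for General ISI Sparse Channels

The received vectors of Sect. 2 are specially constructed. We now assume that the symbols are independent and uniform, and that $\mathbf v$ is independent white Gaussian noise of variance $\sigma^2$.

Let $\mathbf f$ be the minimum-phase filter with autocorrelation $x$, that is, the F-model of the channel. By Jensen's formula its leading tap is
$$f_0=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\ln|h(e^{i\omega})|\,d\omega\Big).$$
The ratio $f_0^2/\sigma^2$ is the SNR of the ideal zero-forcing decision-feedback equalizer.

We need one consequence of (4). For $0<\eta\le1$, put $R(\eta)=\lceil(5k/\eta)^2\rceil$. With $R=R(\eta)$ we have
$$R\ln(1+\eta)\ge R\eta/2>2k\sqrt R\ge k\ln(2R+1).$$
So a ball cannot grow by the factor $1+\eta$ for $R$ consecutive steps. This proves the following property.

**(G)** In any induced subgraph of $G$, every vertex is the center of a ball of radius less than $R(\eta)$ whose next layer has at most $\eta$ times as many vertices as the ball.

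For an absolute constant $K\ge1$, chosen in the Appendix, set
$$\gamma=Kk^2,\qquad \eta=\frac1{20k^24^k\gamma},\qquad R=R(\eta),\qquad V=(4R+5)^k. \tag{5}$$
The equalizer has three steps.

1. For each $i$, enumerate all assignments to the vertices at distance $R+1$ from $i$. For each assignment, find all minimizers of $E$ over $B(i,R)$. If all of these agree at $i$, fix $s_i$ to their common value. Otherwise call $i$ *undecided*.
2. In each connected component of undecided vertices, apply (G) with the parameter $1/(2V)$. Put the next layer of the resulting ball in a separator, and remove both the ball and the layer. Repeat until the component is exhausted.
3. For each component, enumerate the assignments to its separator. For each assignment, optimize the removed balls separately. Keep the best result.

**Theorem 3.1.** *This equalizer returns an ML sequence for every received vector. There is an absolute constant $K$ such that, if $f_0^2/\sigma^2\ge Kk^2$, its expected number of real arithmetic operations and memory accesses is at most $C(k)N$. The constant $C(k)$ is independent of the delays, the gains and the noise variance.*

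**Remark 3.** Spectral nulls are allowed. The SNR condition does not involve $N$, so it covers long blocks in which the ML sequence itself contains errors. The constant $C(k)$ is very large, and we do not propose the method as a practical receiver.

**Remark 4.** The design combines persistency [14], a percolation argument in the spirit of [15], and ball growing [16]. El Alaoui and Montanari [17] showed that local algorithms approach the Bayes risk on amenable graphs when a small fraction of the labels is revealed. Theorem 3.1 concerns the exact ML sequence and uses no side information.

## 4. Examples

The first example shows that the exception in Theorem 2.2 is real. For odd $a$, let
$$h(z)=1+z^a+z^{a+2}-z^{2a+2}.$$
This is a one-dimensional version of the $2\times2$ channel of [8]. We have $x(0)=4$, $x(2)=1$ and $x(2a+2)=-1$, and $x$ vanishes at all other positive lags. Hence $\Delta=1$, and $W=a+1$ is even. The substitution $s_i=(-1)^{\lfloor i/2\rfloor}s_i'$ makes both couplings negative, so a minimum cut solves MLSE. Since $W$ is unbounded, Theorem 2.2 cannot hold for all four-tap channels unless P = NP.

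The second example concerns the F-model. It is argued heuristically in [1] that a sparse $x$ should have a sparse minimum-phase factor. An example in [6] shows that minimum-phase filtering can destroy sparsity. Theorem 2.1 gives a statement about all factors. Take
$$X(z)=1-p\,(z+z^{-1})-q\,(z^M+z^{-M}),\qquad p,q>0,\quad p+q<\tfrac12.$$
This spectrum is positive and has $W=M$ and $\Delta<1$. All its edge signs are $+1$, so it has no frustrated cycle. A real spectral factor with $k$ taps can therefore exist only if $M\le W_0(k)$. Thus $X$ has five terms, while the number of taps of its sparsest real factor tends to infinity with $M$.

## 5. Conclusion

We showed that, apart from the case $\Delta=1$, a rational $k$-tap channel can simulate any trellis search whose width is a fraction $c_k$ of that of its PVA trellis. One three-tap family has exactly the same exponential complexity as the class of all rational channels. Under Gaussian noise with $f_0^2/\sigma^2\ge Kk^2$, exact MLSE nevertheless takes linear expected time, uniformly in the delays.

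Two questions remain open. We have not classified the channels with $\Delta=1$ which have frustrated cycles but no short ones. We also do not know the expected cost of exact MLSE below our SNR threshold.

## Appendix

### A.1. Proof of Theorem 2.1

Suppose first that $k=3$, with delays $0<a<M$. If $W>2$, the lags $a$, $M-a$ and $M$ are distinct. Then
$$x(a)\,x(M-a)\,x(M)=(h_0h_ah_M)^2>0,$$
and so $(a,\,M-a,\,-M)$ is a frustrated cycle. From now on assume $\Delta\ne1$.

*Lifting the delays.* We use Freiman's universal model of a finite set (see [18]). Let $A$ be the set of delays, and let $\Lambda\subset\mathbb Z^A$ consist of the vectors with coordinate sum zero. Let $\Lambda_0$ be the intersection of $\Lambda$ with the real span of the vectors
$$\mathbf e_a-\mathbf e_{a'}-\mathbf e_c+\mathbf e_{c'},\qquad a,a',c,c'\in A,\quad a-a'=c-c'.$$
The group $\Lambda/\Lambda_0$ is torsion-free, so we identify it with $\mathbb Z^\nu$. It is generated by the classes $\hat a$ of $\mathbf e_a-\mathbf e_0$.

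The map $\mathbf m\mapsto\sum_am_aa$ induces a homomorphism $\pi:\mathbb Z^\nu\to\mathbb Z$ with $\pi(\hat a)=a$. Moreover, $\hat a-\hat a'=\hat c-\hat c'$ holds exactly when $a-a'=c-c'$. Thus each $d\in A-A$ has a well-defined lift $\hat d$.

Order the delays increasingly. Call the *type* of the channel the pattern of coincidences among their differences, together with the signs, possibly zero, of the numbers $x(a-a')$. For a given $k$ there are finitely many types, and the type determines the lifts.

If $\nu=1$, then $\pi$ is multiplication by a non-zero integer which divides $g$. Hence $W\le|\hat M|$, which is bounded in terms of $k$. Choosing $W_0(k)$ large excludes this case.

Let $\nu\ge2$. We claim that some list $d_i\in\pm D$ has $\sum_i\hat d_i=0$ and $\prod_i\varepsilon(d_i)=-1$. The least length of such a list depends only on the type, and $\pi$ maps the list to a frustrated cycle. So the claim proves the theorem.

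*Proof of the claim.* Suppose that there is no such list. Then $\chi(\hat d)=\varepsilon(d)$ defines a character of the subgroup generated by the $\hat d$, $d\in D$. Extend it to a character of $\mathbb Z^\nu$ with values on the unit circle. For $\mathbf t\in\mathbb R^\nu$ define
$$P(\mathbf t)=\sum_{a\in A}h_a\,\chi(\hat a)\,e^{\langle\hat a,\mathbf t\rangle}.$$
Since $x(d)\varepsilon(d)=-|x(d)|$, we have
$$\Phi(\mathbf t)\triangleq P(\mathbf t)\overline{P(-\mathbf t)}=x(0)-2\sum_{d\in D}|x(d)|\cosh\langle\hat d,\mathbf t\rangle. \tag{6}$$
In particular $\Phi(0)=|P(0)|^2=x(0)(1-\Delta)$. As $\Delta\ne1$, this number is strictly positive.

For generic $\mathbf t$, the function $\langle\hat a,\mathbf t\rangle$ has a unique maximizer and a unique minimizer in $A$. Their difference has only one representation in $A-A$, so it lies in $\pm D$. By continuity,
$$\max_{d\in D}|\langle\hat d,\mathbf t\rangle|=\max_{a,a'\in A}\langle\hat a-\hat a',\mathbf t\rangle$$
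for all $\mathbf t$. The right side is positive for $\mathbf t\ne0$.

It follows that $\Phi$ has a negative derivative along every open ray from the origin, and tends to $-\infty$ along it. So each ray contains exactly one zero of $\Phi$, and this zero is simple. By the implicit function theorem, the zero set $Z$ is homeomorphic to a sphere of dimension $\nu-1\ge1$. Hence it is connected.

At $\mathbf t\in Z$, at least one of $P(\mathbf t)$ and $P(-\mathbf t)$ vanishes. They cannot both vanish, since the gradient of $\Phi$ would then be zero. Therefore the closed sets $Z_+=\{\mathbf t\in Z:P(\mathbf t)=0\}$ and $-Z_+$ partition $Z$. They are mirror images, so both are non-empty. This contradicts connectedness. ∎

### A.2. Proof of Theorem 2.2

We use only the time indices divisible by $g$, and divide them by $g$. So we may assume that $\gcd D=1$ and $\max D=W$. We will take $c_k<1/W_0(k)$. Theorem 2.1 then supplies a frustrated cycle of length at most $\rho=\rho(k)$, which can be found by enumeration.

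**Step 1: layouts.** Let $Q$ be a function of variables $\xi_p\in\{\pm1\}$ with rational coefficients. We write it as an affine part plus a list of products $\lambda\xi_p\xi_q$, with $p\ne q$ and $\lambda\neq0$.

A *layout* of $Q$ is an induced subgraph of $G$ with the following structure:

- Each variable has a path, called its *wire*.
- Each product has a path, called its *rung*, which joins the two wires and has at least one interior vertex.
- The wires and the interiors of the rungs are disjoint, and there are no other edges.
- The path from the first vertex of one wire, through the rung, to the first vertex of the other has the sign $-\operatorname{sgn}\lambda$.

**Lemma A.1.** *From a layout of $Q$, one can compute in polynomial time a vector $\mathbf y$ such that, in every ML sequence, the symbols at the first vertices of the wires minimize $Q$.*

*Proof.* Since $\mathbf H$ has full column rank, any $\mathbf b$ is obtained from $\mathbf y=\mathbf H(\mathbf H^T\mathbf H)^{-1}\mathbf b$. Outside the layout, take $b_j>\sum_d|x(d)|$. This forces $s_j=1$ in every minimizer. These fixed symbols contribute only affine terms, which the remaining $b_i$ can cancel. We may therefore minimize the violation costs of the layout edges plus any linear function that we choose.

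On each rung select one interior vertex, and write its symbol as $2\mu-1$. Multiply the symbols of its two neighbors by the signs of the connecting edges, and write the results as $2\alpha-1$ and $2\beta-1$. The two edges are satisfied when $\mu=\alpha$ and $\mu=\beta$, respectively. Since
$$\mathbf 1[\mu\ne\alpha]+\mu-\alpha=2\cdot\mathbf 1[\mu>\alpha],$$
linear terms turn these two edge costs into penalties for violating $\mu\le\alpha$ and $\mu\le\beta$.

The total penalty is now either zero or at least $2\min_{d\in D}|x(d)|$. In a configuration of zero penalty, the first symbols $\xi_p$ of the wires are arbitrary. They determine every symbol except the bits $\mu$, which are free subject to $\mu\le\alpha\beta$.

The linear term $-4|\lambda|\mu$ then has the minimum $-4|\lambda|\alpha\beta$. By the sign condition, this is $\lambda\xi_p\xi_q$ plus an affine function of $\xi_p,\xi_q$. So there is a linear function of the symbols whose minimum over the bits $\mu$ equals $Q$ plus a constant. We add it with a positive factor small enough that its total range is less than the least non-zero penalty. ∎

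**Step 2: gates on nine tracks.** Consider tracks $0,\dots,8$, each carrying at most one variable at a time. We allow two operations: starting a fresh variable on a track, and adding a product of the current variables on two neighboring tracks. Affine terms are free. In this step we write the variables as bits.

The penalty $(\beta-\beta')^2$ copies a bit to a neighboring track. Next, suppose that $\alpha$ and $\beta$ are on the two sides of a track. On this track start first $\beta'$ and then $\omega$, and add
$$2(\beta-\beta')^2+\alpha\beta'-2\omega(\alpha+\beta)+3\omega. \tag{7}$$
This is a variant of the standard product penalty [14]. It is a non-negative integer, and it vanishes exactly when $\beta'=\beta$ and $\omega=\alpha\beta$. Inputs and outputs can be negated by the substitution $\alpha\mapsto1-\alpha$.

On five consecutive tracks, we can now put any Boolean function of the outer bits $\alpha,\beta$ on the middle track, without disturbing the outer bits. Up to negations, the function is a constant, a copy, an AND or an exclusive-or. Only the last case needs an argument. Copy the inputs inwards and compute $\omega=\mathrm{NAND}(\alpha,\beta)$ in the middle. Put $\mathrm{NAND}(\alpha,\omega)$ and $\mathrm{NAND}(\omega,\beta)$ on its two sides. Their NAND is $\alpha\oplus\beta$.

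Let two registers $\alpha,\beta$ be on tracks 0 and 8. Copy them to tracks 2 and 6, compute any function of them on track 4, and copy the result to either end. This performs an instruction of kind 2.

We can also exchange the two registers by the usual planar crossover [19]. First put $\alpha\oplus\beta$ on track 4. An exclusive-or on tracks $0,\dots,4$ then puts $\beta$ on track 2, and one on tracks $4,\dots,8$ puts $\alpha$ on track 6. Finally copy both outwards.

**Step 3: moving wires.** Call the residue classes modulo $W$ *lanes*. Each lane is an induced path of $G$, with steps $W$. The *lane graph* on $\mathbb Z_W$ joins lanes which differ by an element of $\pm D$. It is connected, and its balls satisfy (4). Vertices whose lanes are at distance at least 2 are not adjacent.

We build the layout in the direction of increasing time, one action at a time. Each action has its own time window, of length greater than $W$ and at most $O_k(W)$. Successive windows are separated by $3W$. Outside its own actions, a wire follows its lane, and the occupied lanes are pairwise at distance at least 2. Since no edge is longer than $W$, we may check for unwanted edges one action at a time.

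To start a fresh variable on a lane, end the old wire, omit one vertex, and begin the new wire.

*A wire can move to any lane of a connected set $S$ which contains its present lane and is at distance at least 2 from the other occupied lanes.* Let $t$ be its present vertex, and take $t'\ge t+4W$ on the target lane. The vertices of $[t,t']$ on the lanes of $S$ induce a connected graph. Take a shortest path from $t$ to $t'$ in this graph, and then continue with steps $W$. The earlier vertices of the wire are at most $t-W$, and the later ones are at least $t'+W$. So the whole wire remains an induced path.

*A wire can also choose its sign, using only lanes within distance $\rho$ of its own.* Write the frustrated cycle as
$$d_1+\dots+d_p=d'_1+\dots+d'_q$$
with positive lags. Consider the following two sequences of steps:

- $d_1,W,\dots,d_p,W$, followed by $q$ further steps $W$;
- $d'_1,W,\dots,d'_q,W$, followed by $p$ further steps $W$.

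They have the same endpoint and opposite signs. Both give induced paths, because any two consecutive steps sum to more than $W$. From the common endpoint, return to the original lane by one fixed move inside the ball of radius $\rho$.

**Step 4: rungs.** Put $c=\rho+3$. Suppose that, for some lane $\ell$ and some $a\in D$ with $a<W$, the lanes $\ell+ja$ with $-1\le j\le8c+1$ form a shortest path in the lane graph. Place the nine tracks at $j=0,c,\dots,8c$.

Write $(j,t)$ for the vertex $\ell+ja+tW$. Edges among these vertices join only equal or consecutive lanes. Since lags are at most $W$, their differences are exactly $\pm(0,1)$, $\pm(1,0)$ and, if $W-a\in D$, also $\pm(1,-1)$.

Join the tracks at $j$ and $j+c$ by the rung $(j,t),(j+1,t),\dots,(j+c,t)$. If $W-a\notin D$, there is no unwanted edge. Otherwise the only unwanted edges lead to $(j,t+1)$ and $(j+c,t-1)$. We remove these two vertices and reroute the wires as
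$$(j,t),\ (j-1,t+1),\ (j-1,t+2),\ (j,t+2)$$
and
$$(j+c,t-2),\ (j+c+1,t-2),\ (j+c+1,t-1),\ (j+c,t).$$
The list of edge differences shows that both wires are still induced, and that they meet the rung only at its ends.

Immediately before each rung, let one of its two wires choose its sign as in Step 3. This gives the required sign and does not affect earlier rungs. Since the tracks are $\rho+3$ apart, neither this excursion nor the rerouting touches another wire. Thus all operations of Step 2 can be laid out within distance $9c$ of $\ell$.

**Step 5: storing the registers.** Put $R_0=9ck^2$. We select *home* lanes greedily. Start with any lane and, as long as possible, add a lane at distance exactly $R_0$ from the set already selected. By connectedness, every lane ends up at distance less than $R_0$ from a home. So there are at least $W/(2R_0+1)^k$ homes.

Take $c_k\le(2R_0+1)^{-k}$, and put the registers on the first $n$ homes. Joining each home to an earlier one at distance $R_0$ gives a tree.

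Consider two neighbors $\ell,\ell'$ in this tree. There are fewer than $k^2$ signed lags, so a shortest path between them uses one signed lag at least $9c$ times. After exchanging $\ell$ and $\ell'$ if necessary, this lag is some $a\in D$ with $a<W$. Addition is commutative, so we may take these steps first. By translation invariance, the assumption of Step 4 holds.

Move the register at $\ell'$ along this path to $\ell+8ca$. Perform a gate or an exchange, end the auxiliary wires, and move the register on track 8 back to $\ell'$. Every lane used is within distance $R_0/2$ of $\ell$ or $\ell'$. It is therefore at distance at least $R_0/2$ from every other home.

Any two registers become neighbors in the tree after at most $n$ exchanges. Hence the whole program is laid out with $O(nT)$ actions. Restoring the factor $g$ gives $N=O_k(MnT)$.

Let $Q$ be the total payment plus $1+\sum|w|$ times the sum of the gate penalties, where the sum $\sum|w|$ runs over the payment instructions. Every minimizer of $Q$ has zero gate penalty and describes an optimal run. Lemma A.1 completes the proof. ∎

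### A.3. Proof of Theorem 2.3

Here $D=\{1,M-1,M\}$, with $x(1)=x(M-1)=2$ and $x(M)=4$. The lane graph is the cycle $\mathbb Z_M$. We take $a=1$, $\rho=3$ and $c=6$, and change only the storage of the registers. A program of width one needs only a single lane, so assume $n\ge2$.

Keep the registers in a row of positions $1,\dots,n$. When positions $i$ and $i+1$ are *active*, use the following lanes:

- position $j<i$ is parked on lane $j-1$;
- positions $i$ and $i+1$ are on lanes $i+3$ and $i+51$, which serve as tracks 0 and 8;
- position $j>i+1$ is parked on lane $M-n+j-2$.

Lane $M-1$ stays empty. The gates use only the lanes $i,\dots,i+54$. Since $M-n\ge60$, these are at distance at least 2 from all parked wires.

To pass from $i$ to $i+1$, move the wires of positions $i$, $i+1$ and $i+2$ to their new lanes, in this order and in separate windows. Use alternating steps $M-1$ and $M$, which lower the lane by one at a time. For the reverse passage, use the reverse order and alternating steps $1$ and $M$. These paths are induced, as in Step 3.

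Fresh variables are started only in the active region. Initially, start the parked wires in separate windows, beginning with the one farthest from the active region. At the end, stop the wires of each parked group beginning with the nearest one. Each instruction again needs $O(n)$ actions.

The only edges which violate the definition of a layout join parked wires on consecutive lanes. Each parked group is a stack. So the wire nearer to the active region arrives after its outer neighbor and leaves before it. Each of its parked vertices $w$ therefore has exactly two neighbors on the outer wire. They are consecutive vertices $p$ and $p+M$, and each edge $\{p,p+M\}$ arises from at most one $w$.

Combine the two extra couplings with the violation cost of this edge. The result is
$$8\cdot\mathbf 1[s_p=s_{p+M}]+2s_w(s_p+s_{p+M}). \tag{8}$$
This is zero if the edge is satisfied, and it is at least 4 otherwise. Hence the configurations of zero penalty are unchanged, and every non-zero penalty is still at least 4. The proof of Lemma A.1 applies as before. ∎

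### A.4. Proof of Theorem 3.1

A global minimizer is optimal on every ball, given its own values outside the ball. So it agrees with all symbols fixed in step 1. The remaining problem splits over the undecided components. Within a component, the removed balls are pairwise non-adjacent. Hence the equalizer is exact.

Step 1 costs $O_k(N)$. A component of size $n$ has a separator of size at most $n/(2V)$, and its balls have size $O_k(1)$. Its cost is therefore
$$O_k\big(n\,2^{n/(2V)}\big). \tag{9}$$
It remains to bound the component sizes.

By scaling, assume $\|\mathbf h\|_2=1$. Then $\sum_d|x(d)|\le\|\mathbf h\|_1^2\le k$. Dobrowolski and Smyth [20, Theorem 1] proved that a polynomial with $k\ge2$ terms satisfies $f_0\ge2^{2-k}\max_j|h_j|$. Hence $f_0^2\ge4^{-k}/k$. Put $\lambda=\gamma/f_0^2$. The SNR assumption and (5) give
$$\lambda\sigma^2\le1,\qquad 2k\eta\lambda\le\tfrac1{10}. \tag{10}$$

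Let $m=400k^2$ and $U=(2m+1)^k$. We have $\ln(UV^2)=O(k^2+k\ln K)$, with an absolute implied constant. So we can fix an absolute $K$ such that, for all $k\ge2$,
$$2e^2UV^2e^{-\gamma/4}\le1. \tag{11}$$

**Step 1: a witness for an undecided symbol.** Call $i$ *suspect* if there is a connected set $S$ with $i\in S\subset B(i,R)$ such that the vector $\mathbf e=\mathbf u\,\mathbf 1_S$ satisfies
$$\|\mathbf H\mathbf e\|^2+\langle\mathbf v,\mathbf H\mathbf e\rangle\le2k\eta|S|. \tag{12}$$
We claim that every undecided vertex is suspect.

If $i$ is undecided, some sequence $\mathbf s$ is optimal on $B(i,R)$ and has $s_i\ne u_i$. Apply (G) at $i$ in the subgraph induced by $\{j:s_j\ne u_j\}$, and let $S$ be the resulting ball. Write $\mathbf s=\mathbf u-2\mathbf e-2\mathbf e'$, where $\mathbf e'$ is supported outside $S$. Resetting the symbols of $S$ to $\mathbf u$ cannot decrease $E$. Therefore
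$$2\|\mathbf H\mathbf e\|^2+2\langle\mathbf v,\mathbf H\mathbf e\rangle+4\langle\mathbf H\mathbf e,\mathbf H\mathbf e'\rangle\le0.$$
Only the next layer of $S$ contributes to the last inner product. Its absolute value is thus at most $k\eta|S|$, which proves (12).

**Step 2: the probability of a witness.** Fix $\mathbf e\in\{0,\pm1\}^N$ with $n$ non-zero entries. It agrees with $\mathbf u$ on its support with probability $2^{-n}$, as in Forney's bound [2]. By Chernoff's inequality with the parameter $\lambda$, and by (10), the event (12) has probability at most
$$\exp\Big(2k\eta\lambda n-\lambda\|\mathbf H\mathbf e\|^2+\tfrac12\lambda^2\sigma^2\|\mathbf H\mathbf e\|^2\Big)\le e^{n/10}\,e^{-\gamma/4}\,e^{-\lambda\|\mathbf H\mathbf e\|^2/4}. \tag{13}$$
Here we used $\|\mathbf H\mathbf e\|=\|\mathbf f*\mathbf e\|\ge f_0$.

For any set $J$ of time indices we have
$$\sum_{\mathbf e\in\mathbb Z^J}e^{-\lambda\|\mathbf H\mathbf e\|^2/4}\le\Big(\sum_{l\in\mathbb Z}e^{-\gamma l^2/4}\Big)^{|J|}\le(1+3e^{-\gamma/4})^{|J|}\le e^{|J|/U}. \tag{14}$$
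To prove the first inequality, keep only the samples $(\mathbf f*\mathbf e)_j$ with $j\in J$. Each is $f_0e_j$ plus a function of earlier entries. Sum over the entries from the last to the first. By Poisson summation, a shifted Gaussian sum over $\mathbb Z$ is largest at zero shift. The other two inequalities follow from (11).

A connected set of size $n$ which contains $i$ is visited by a walk of length at most $2n-2$ starting at $i$. Mark every $m$-th vertex of this walk, starting with $i$. This covers the set by $q=\lceil2n/m\rceil$ balls of radius $m$, whose successive centers are at distance at most $m$. There are at most $U^q$ such covers, and each contains at most $qU$ vertices.

By (14), the sum of $e^{-\lambda\|\mathbf H\mathbf e\|^2/4}$ over all patterns with such a support is at most
$$(eU)^q\le eU\,e^{n/10}.$$
The last step uses
$$\frac2m\ln(eU)=\frac{1+k\ln(800k^2+1)}{200k^2}\le\frac1{10}.$$
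Combining this with (13) and (11), we obtain
$$\mathbb P\{i\text{ is suspect}\}\le eUe^{-\gamma/4}\sum_{n\ge1}\Big(\frac{e^{1/5}}2\Big)^n\le2eUe^{-\gamma/4}\le\frac1{eV^2}. \tag{15}$$

**Step 3: component sizes.** Whether $i$ is suspect depends only on the entries of $\mathbf u$ and $\mathbf H^T\mathbf v$ in $B(i,R)$. The Gaussian vector $\mathbf H^T\mathbf v$ has covariances $\sigma^2x(j-j')$. Hence these events are mutually independent for vertices at pairwise distance at least $2R+2$.

Suppose that the undecided component $C(i)$ has at least $n$ vertices. Starting from $i$, repeatedly select a vertex of $C(i)$ whose distance in $G$ from the selected set is exactly $2R+2$. When this stops, the balls of radius $2R+1$ around the selected vertices cover $C(i)$, by connectedness. So at least $j=\lceil n/V\rceil$ vertices have been selected.

The first $j$ of them form a connected set containing $i$ in the graph which joins vertices at distance at most $2R+2$. This graph has degree less than $V$. Encoding a connected set by a walk shows that there are at most $V^{2j}$ possibilities. By independence and (15),
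$$\mathbb P\{|C(i)|\ge n\}\le V^{2j}(eV^2)^{-j}\le e^{-n/V}.$$

Finally, divide the cost (9) equally among the vertices of each component. The expected cost per vertex is at most
$$O_k\Big(\sum_{n\ge0}2^{n/(2V)}e^{-n/V}\Big)=O_k(1).\qquad ∎$$
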